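# Best Possible Finite Sample Tail Behavior of Affine Equivariant Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best tail performance, in the sense of Jurečková and Zuo, is studied over all affine equivariant location estimators based on $n$ observations in $\mathbf R^d$, $d\ge2$. For densities comparable to $(1+\|x\|)^{-d-\gamma}$, the problem is to find how many finite moments such an estimator can have. The answer is $n\kappa+O(1)$, with an explicit $\kappa=\kappa(d,\gamma)$, when $\gamma\le1+2\sqrt d$ or $\gamma\ge d^2+d+1$. Between these ranges the coefficient of $n$ is shown to be $2\sqrt{d+\gamma}-2$, up to an error of at most $1/(4\sqrt{d+\gamma}-2)$. The lower bounds are attained by an explicit estimator that depends on $\gamma$. Tail performance $n-O(1)$ is possible if and only if $\gamma\le\sqrt d$. For $\gamma>2d+6$ and large $n$, every affine equivariant estimator falls short of $n/2$ by a constant factor, whatever its breakdown point. For tails of lognormal type, and of Weibull type with shape at most one, the optimum is found exactly for every $n\ge d+1$. In the lognormal case it is attained by the halfspace median.

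*AMS Classification:* Primary 62H12; Secondary 62F35, 62G35.

*Key words and phrases:* Tail behavior, affine equivariance, breakdown point, halfspace depth, existence of moments.

## 1 Introduction

Let $T_n$ be a translation equivariant estimator of $\theta$, based on a sample $X_1,\dots,X_n$ from a density $f(x-\theta)$ in $\mathbf R^d$. We may take $\theta=0$. With $n$ fixed, how improbable can a gross error of $T_n$ be made? Jurečková (1981) studied this question on the line by comparing the tails of $T_n$ with those of one observation $X$. Zuo (2003) extended her measure to $\mathbf R^d$. His lower tail performance is

$$\beta(T_n)=\liminf_{a\to\infty}\ \inf_{\|u\|=1}\frac{-\ln P(u'T_n>a)}{-\ln P(u'X>a)} .$$

The known results tie this number to robustness. He, Jurečková, Koenker and Portnoy (1990) showed that a monotone univariate estimator with breakdown point $m/n$ has tail performance at least $m$, under conditions on the population. Kušnier and Mizera (2001) pursued the univariate theory further, and Lopuhaä and Rousseeuw (1991) gave a multivariate version under a monotonicity condition. Zuo (2003) proved that $1\le\beta(T_n)\le n$ for estimators in the convex hull of the sample, and that $\beta(T_n)\ge m$ for classes of monotone multivariate estimators. He also proved that the halfspace median has $\beta(T_n)\ge\lceil n/(d+1)\rceil$.

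Zuo pointed out that monotonicity is restrictive, and that his monotone example with the highest breakdown point, the coordinatewise median, is not affine equivariant. This leaves open how large $\beta(T_n)$ can be under affine equivariance. Breakdown theory suggests that $n/2$ should always be within reach. Depth guarantees only $n/(d+1)$.

In this paper we optimize over all affine equivariant estimators. Under power tails of index $\gamma$, the best tail performance is $n-O(1)$ as long as $\gamma\le\sqrt d$. Beyond this threshold it decreases, passes through a range governed by $2\sqrt{d+\gamma}$, and approaches the depth value $n/(d+1)$ as $\gamma\to\infty$. In particular, the link between high breakdown point and high tail performance does not extend to affine equivariant estimators.

The closest recent work known to us is that of Chen and Cherapanamjeri (2023). They showed that affine equivariance costs a factor of about $\sqrt d$ in worst case confidence radii for a mean, over distributions with finite covariance. Here the population and $n$ are fixed, and the object is the exponent of the tail. Our upper bounds combine a classical change of measure with simplex configurations, which also appear in their work. The main difficulty is to show that no other configuration does more harm. This is done through an inequality for the volumes of intersections of ellipsoids.

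Section 2 gives upper bounds valid for every affine equivariant estimator. Section 3 introduces an estimator and states the main result. Section 4 treats lighter tails, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Best tail performance and a general bound

Throughout, $d\ge2$ and estimators are Borel measurable. An estimator is *affine equivariant* if $T_n(\phi(x_1),\dots,\phi(x_n))=\phi(T_n(x_1,\dots,x_n))$ for every affine bijection $\phi$ of $\mathbf R^d$. The *best tail performance* is

$$\beta_n^*=\sup\{\beta(T_n):T_n\text{ affine equivariant}\}.$$

We say that $f$ has *power tails of index* $\gamma>0$ if, for some $c_1,c_2>0$,

$$c_1(1+\|x\|)^{-\alpha}\le f(x)\le c_2(1+\|x\|)^{-\alpha}\quad\text{for all }x,\qquad\alpha=d+\gamma. \tag{P}$$

Multivariate $t$ densities with $\gamma$ degrees of freedom are examples. Symmetry is not assumed. Under (P), $-\ln P(u'X>a)=\gamma\ln a+O(1)$ uniformly in $u$. Also, $P(\|T_n\|>a)$ lies between $\sup_uP(u'T_n>a)$ and $2d\sup_uP(u'T_n>a/\sqrt d)$. Hence

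$$\gamma\,\beta(T_n)=\liminf_{a\to\infty}\frac{-\ln P(\|T_n\|>a)}{\ln a}=\sup\{s\ge0:E\|T_n\|^s<\infty\}. \tag{2.1}$$

**Theorem 2.1** *Assume (P), and let $T_n$ be affine equivariant. Then*

(i) $\gamma\beta(T_n)\le\alpha\lceil n/q\rceil+n(q-2)$ *for* $q=2,\dots,d+1$;

(ii) $\gamma\beta(T_n)\le\max\{(n-k)(\gamma+t),\ k(\alpha-1+d/t)\}$ *for all $t>0$ and* $k=0,\dots,n$.

**Remark 2.1** (i) The first bound comes from samples that cluster near the vertices of a simplex with $q$ vertices, in a quotient of $\mathbf R^d$. The second comes from samples divided between a small ball and a thin slab. (ii) Such samples are almost surely in general position, so they do not affect the usual breakdown point. Their probability is only polynomially small, however, so they do affect the tail. □

## 3 Best tail performance under power tails

### 3.1 An estimator

For an affine bijection $\phi$, let $\det\phi$ be the determinant of its linear part, and put

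$$r_\phi(x)=\tfrac12\ln(1+\|\phi(x)\|^2),\qquad \ell_\phi(x)=\ln|\det\phi|-\alpha\,r_\phi(x).$$

Up to an additive constant, $\ell_\phi$ runs through the log densities of all $t$ distributions with $\gamma$ degrees of freedom.

**Definition 3.1** For real $\tau$, let

$$V_i=\sup_\phi\Big\{\sum_{l=1}^n\ell_\phi(X_l)+\tau\,r_\phi(X_i)\Big\}\in(-\infty,\infty].$$

The estimator $T_n^\tau$ is the average of the observations $X_i$ for which $V_i$ is smallest.

For $\tau>0$, the score $V_i$ is large when some model fits the sample well and yet regards $X_i$ as remote. An affine transformation of the data changes all the $V_i$ by the same amount. So $T_n^\tau$ is affine equivariant. It is also symmetric in the observations and lies in their convex hull.

### 3.2 The main result

Define

$$\kappa=\begin{cases}\gamma, & 0<\gamma\le\sqrt d,\\[4pt] \gamma-\dfrac{(\gamma-\sqrt d)^2}{2\gamma-2+(\sqrt d-1)^2}, & \sqrt d\le\gamma\le1+2\sqrt d,\\[10pt] 2\sqrt{d+\gamma}-2, & 1+2\sqrt d\le\gamma\le d^2+d+1,\\[4pt] \dfrac{d+\gamma}{d+1}+d-1, & \gamma\ge d^2+d+1.\end{cases}$$

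The expressions agree at the common endpoints, and $\kappa\le\gamma$. Put $\bar\kappa=\kappa$, except in the interior of the third range, where

$$\bar\kappa=\min_{q\in\{2,\dots,d+1\}}\Big(\frac{\alpha}{q}+q-2\Big).$$

Since $\alpha/q+q-2=2\sqrt\alpha-2+(\sqrt\alpha-q)^2/q$, the integer $q$ nearest to $\sqrt\alpha$ gives

$$0\le\bar\kappa-\kappa\le\frac1{4\sqrt\alpha-2}.$$

Moreover, $\bar\kappa=\kappa$ whenever $d+\gamma$ is the square of an integer.

**Theorem 3.1** *Let $d\ge2$ and assume (P). There are constants $C_0$ and $C$, depending only on $d$ and $\gamma$, such that for every $n$, with $\tau=n\kappa-C_0$,*

$$n\kappa-C\ \le\ \gamma\,\beta(T_n^\tau)\ \le\ \gamma\,\beta_n^*\ \le\ n\bar\kappa+C .$$

**Corollary 3.1** *Let $d\ge2$ and assume (P).*

(i) *If $\gamma\le\sqrt d$, then $\beta_n^*=n-O(1)$. If $\gamma>\sqrt d$, then* $\limsup_n\beta_n^*/n<1$.

(ii) *If $\gamma>2d+6$, then* $\limsup_n\beta_n^*/n<1/2$.

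(iii) *If $\gamma\ge d^2+d+1$, then*

$$\lim_{n\to\infty}\frac{\beta_n^*}{n}=\frac1{d+1}+\frac{d^2+d-1}{(d+1)\gamma}.$$

Part (i) uses $\bar\kappa<\gamma$ for $\gamma>\sqrt d$, and part (ii) is Theorem 2.1(i) with $q=3$.

**Remark 3.1** (i) The minimum volume ellipsoid and suitably tuned S-estimators have breakdown points tending to $1/2$ at all samples in general position (Davies (1987), Lopuhaä and Rousseeuw (1991)). Corollary 3.1(ii) applies to them, and to every other affine equivariant construction. The coordinatewise median, by contrast, has $\beta\ge\lfloor(n+1)/2\rfloor$ under (P) for every $\gamma$. This does not conflict with Zuo's theorem on monotone estimators.

(ii) For bivariate $t$ populations with $1,2,3,10$ and $30$ degrees of freedom, $\lim\beta_n^*/n$ is $1$, $0.92$, $0.80$, $0.50$ and $0.39$, to two decimals. For $d=100$ and $\gamma=300$ it is $38/300$, far from both $1/2$ and $1/101$.

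(iii) By Corollary 3.1(iii), the fraction $1/(d+1)$ guaranteed by the halfspace median becomes optimal as $\gamma\to\infty$. □

## 4 Best tail performance under lighter tails

When the tails are lighter than every power, polynomially small probabilities no longer matter, and the optimum can be found exactly. Let $n_1,\dots,n_{d+1}$ be integers with sum $n$ that differ from one another by at most one.

**Theorem 4.1** *Let $n\ge d+1$. Suppose that $f$ is bounded away from zero on bounded sets, and that $-\ln f(x)\sim\Psi(\|x\|)$ as $\|x\|\to\infty$.*

(i) *If $\Psi$ is nondecreasing and slowly varying, and $\Psi(a)/\ln a\to\infty$, then $\beta_n^*=\lceil n/(d+1)\rceil$. This value is attained by the halfspace median.*

(ii) *If $\Psi(a)=ba^r$ with $b>0$ and $0<r\le1$, then*

$$\beta_n^*=\Big(\sum_{j=1}^{d+1}n_j^{1/r}\Big)^r ,$$

*and this value is attained. It equals $n(d+1)^{r-1}$ when $d+1$ divides $n$.*

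**Remark 4.1** (i) The first part covers lognormal type tails, $\Psi(a)=b(\ln a)^2$. For these, Zuo's bound for the halfspace median cannot be improved by any affine equivariant estimator. (ii) The best tail performance is not monotone in the weight of the tails. It falls from about $n$ to about $n/(d+1)$ along the power tails, and returns to $n$ along the Weibull tails. □

## 5 Concluding Remarks

Theorem 3.1 leaves a gap of at most $1/(4\sqrt\alpha-2)$ in the coefficient of $n$ when $1+2\sqrt d<\gamma<d^2+d+1$ and $d+\gamma$ is not a square. We have not determined the exact coefficient there. We have also made no attempt to optimize the additive constant $C$, so the lower bound is informative only when $n$ is large relative to $d$ and $\gamma$.

The estimator $T_n^\tau$ uses $\gamma$, but no other feature of $f$. Its computation is not addressed here, and we do not know whether one estimator can be optimal for all $\gamma$ at once.

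## Appendix: Proofs

We write $N=d+1$, $g=\gamma-1$ and $h=\sqrt d-1$. Thus $\alpha=N+g$ and $h^2=N-2\sqrt d$. In the second range of the definition,

$$\kappa=g\alpha/(2g+h^2).$$

The notation $u\succeq v$ means $u\ge v-C$. Such constants, and those in $O(\cdot)$, may depend on $n,d,\gamma$ and $f$. They do not depend on the data, the maps or norms involved, or the level $a$.

### A.1 Upper bounds

Let $\phi_j$ be finitely many affine bijections, and let $H_j$ be sets such that every $x\in\mathbf R^d$ has $\phi_j(x)\in H_j$ for some $j$. For $\Omega\subset(\mathbf R^d)^n$ of finite positive volume, put

$$m_j=\mathrm{vol}(\Omega)\ \inf_{\Omega}\ \prod_i|\det\phi_j|\,f(\phi_j(x_i)).$$

By equivariance and a change of variables, $P(T_n\in H_j)/m_j$ is at least the fraction of $\Omega$ on which $\phi_j(T_n)\in H_j$. Therefore

$$\sum_jP(T_n\in H_j)/m_j\ge1. \tag{A.1}$$

**Proof of Theorem 2.1.** Let $R$ be large, and write $x=(x^{(1)},\dots,x^{(d)})$.

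(i) Put $z_j=x^{(j)}$ for $j<q$, and $z_q=1-z_1-\dots-z_{q-1}$. Let $\Omega_j$ be the set where $|z_l|\le1/R$ for all $l\ne j$, and $|x^{(l)}|\le1$ for all $l\ge q$. Its volume is of order $R^{1-q}$. Let $\Omega=\prod_j\Omega_j^{n_j}$, where $\sum_j n_j=n$ and the $n_j$ differ by at most one.

Let $\phi_j(x)$ have first coordinate $Rz_j$, followed by $q-2$ of the other $z_l$ and by $x^{(q)},\dots,x^{(d)}$. Then $|\det\phi_j|=R$. The norm of $\phi_j(x)$ is $R+O(1)$ on $\Omega_j$, and it is bounded on the other $\Omega_l$. Hence

$$m_j\ge cR^{-n(q-2)-\alpha n_j}.$$

Since $\sum_jz_j=1$, we may take $H_j=\{x^{(1)}\ge w_jR\}$ for any positive $w_j$ with sum one. Now (A.1) and (2.1) give (i).

(ii) Place $k$ points in the ball $\|x\|\le1/R$. Place the other $n-k$ in the slab where $|1-x^{(1)}|\le R^{-t}$ and $|x^{(l)}|\le1$ for $l\ge2$. Then $\mathrm{vol}(\Omega)$ is of order $R^{-dk-t(n-k)}$. Take

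$$\phi_0(x)=Rx,\qquad\phi_1(x)=\big(R^t(1-x^{(1)}),x^{(2)},\dots,x^{(d)}\big),$$

with $H_0=\{x^{(1)}\ge R/2\}$ and $H_1=\{x^{(1)}\ge R^t/2\}$. Then

$$m_0\ge cR^{-(n-k)(\gamma+t)},\qquad m_1\ge cR^{-k(d+(\alpha-1)t)},$$

and (ii) follows in the same way. □

**Proof of the upper bound in Theorem 3.1.** In the third and fourth ranges, use Theorem 2.1(i). In the first, use Theorem 2.1(ii) with $k=0$ and $t\downarrow0$. In the second, for $\gamma>\sqrt d$, take

$$t=\frac{\sqrt d\,(g-h)}{g+h+h^2},\qquad p=\frac{g-h}{2g+h^2},\qquad k=\lfloor np\rfloor .$$

Direct substitution gives $(1-p)(\gamma+t)=p(\alpha-1+d/t)=\kappa$. □

### A.2 An inequality for systems of norms

A *system* of size $n$ consists of nonzero vectors $y_1,\dots,y_n\in\mathbf R^N$, norms $\|\cdot\|_1,\dots,\|\cdot\|_n$ with unit balls $U_1,\dots,U_n$, and a probability vector $p$ of length $n$. Put

$$r_{ki}=\ln\|y_i\|_k,\qquad M_i=\bigcap_ke^{r_{ki}}U_k,\qquad D_{ki}=\ln\frac{\mathrm{vol}(e^{r_{ki}}U_k)}{\mathrm{vol}(M_i)}\ge0 .$$

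The matrix $D$ is unchanged when the vectors are rescaled. Also,

$$D_{ki}=Nr_{ki}+\ln\mathrm{vol}(U_k)-\ln\mathrm{vol}(M_i). \tag{A.2}$$

We use the following elementary fact. If $U'\subset U$ are unit balls of norms, and $U$ contains a point $z$ of $U'$-norm $t$, then

$$\mathrm{vol}(U)\ge t\,\mathrm{vol}(U')/(2N). \tag{A.3}$$

Indeed, take a linear functional that is bounded by one on $U'$ and equals $t$ at $z$. Its kernel cuts $U'$ in the largest of the parallel sections, and $U$ contains the cone over this section with apex $z$.

Applying (A.3) to $M_i\subset e^{r_{ki}}U_k$ and $z=e^{r_{ki}-r_{kj}}y_j$ gives

$$D_{ki}\succeq r_{jj}+r_{ki}-r_{ji}-r_{kj}\qquad\text{for all }i,j,k. \tag{A.4}$$

The first lemma shows that several such terms can be added.

**Lemma A.1** *Every system admits a map $\sigma$ of $\{1,\dots,n\}$ into itself, taking at most $N$ values, with the following properties. First, $r_{\sigma(i)i}\succeq r_{\sigma(i)\sigma(i)}$ for all $i$. Second, whenever $j_t=\sigma(i_t)$, $t=1,\dots,m$, are distinct,*

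$$D_{ki}\succeq\sum_{t=1}^m\big(r_{j_ti_t}+r_{ki}-r_{j_ti}-r_{ki_t}\big)\qquad\text{for all }k,i. \tag{A.5}$$

**Proof.** Choose $s\ge0$ so that, for each $i$, the $n$ numbers $r_{ki}-r_{kk}-sk$ are at least $\ln(2n)$ apart. The excluded values of $s$ have measure at most $2n^3\ln(2n)$, so we can take $s=O(1)$. Let $\sigma(i)$ be the $k$ that gives the largest of these numbers. Comparison with $k=i$ proves the first property.

Choose linear functionals $\psi_t$ with $|\psi_t|\le\|\cdot\|_{j_t}$ and $\psi_t(y_{i_t})=e^{r_{j_ti_t}}$. In the matrix $(\psi_t(y_{i_u}))_{t,u}$, divide row $t$ by $\exp(r_{j_tj_t}+sj_t)$, and then divide each column by its diagonal entry. The result has unit diagonal, and its other entries are at most $1/(2n)$ in absolute value. Hence

$$|\det(\psi_t(y_{i_u}))|\ge2^{-n}\prod_te^{r_{j_ti_t}}.$$

In particular, $m\le N$.

By John's theorem, there is a Euclidean norm $|\cdot|$ within a factor $\sqrt N$ of $e^{-r_{ki}}\|\cdot\|_k$. The set $M_i$ lies in a ball of bounded radius for this norm, and in the slabs $|\psi_t|\le e^{r_{j_ti}}$. Thus

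$$e^{-D_{ki}}\le C\,\frac{\prod_te^{r_{j_ti}}}{|\psi_1\wedge\dots\wedge\psi_m|}\le C\,\frac{\prod_te^{r_{j_ti}}\,|y_{i_t}|}{|\det(\psi_t(y_{i_u}))|}.$$

Since $|y_{i_t}|\le Ce^{r_{ki_t}-r_{ki}}$, (A.5) follows. □

**Lemma A.2** *Suppose that $\gamma=1+2\sqrt d$, or that $\gamma>1+2\sqrt d$ and all $r_{ki}\ge0$. Then*

$$\max_k\{(Dp)_k+g(rp)_k-\kappa r_{kk}\}\succeq0 .$$

**Proof.** Call the sets $\sigma^{-1}(j)$ of positive $p$-mass *classes*, label them by $j$, and let $\bar p_j$ be their masses. For labels $k,j$, let $\bar r_{kj}$ and $\bar D_{kj}$ be the $p$-weighted averages of $r_{ki}$ and $D_{ki}$ over $i$ in class $j$. Since $\bar r_{kk}\succeq r_{kk}$, it suffices to find a probability vector $\lambda$ on the labels with

$$\lambda'(\bar D+g\bar r)\bar p\succeq\kappa\sum_k\lambda_k\bar r_{kk}. \tag{A.6}$$

Average (A.5) over representatives of the classes, and then over subsets of classes. This gives, for any numbers $\theta_j\in[0,1]$,

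$$\bar D_{ki}\succeq\sum_j\theta_j(\bar r_{jj}+\bar r_{ki}-\bar r_{ji}-\bar r_{kj}). \tag{A.7}$$

Write $\Theta=\sum_j\theta_j$, so that $\Theta\le N$.

*A symmetric bound.* Let $\lambda$ be any probability vector, and let $c\ge\sqrt d$. Put $A=(1+c)^2$, $\theta_k=\min\{1,A\lambda_k/2\}$, and

$$\Gamma=A\lambda\lambda'-\theta\lambda'-\lambda\theta'+\mathrm{diag}(\theta-2c\lambda).$$

The off-diagonal entries of $\Gamma$ are nonnegative. The $k$th diagonal entry is $((1+c)\lambda_k-1)^2$ if $\theta_k=1$, and $\lambda_k(c-1)^2/2$ otherwise. The vectors of row sums and of column sums both equal $(1+c^2-\Theta)\lambda$. Hence $\Gamma=(1+c^2-\Theta)\pi$ for some probability matrix $\pi$ with both marginals $\lambda$. If the factor vanishes, then $\Gamma=0$ and any such $\pi$ will do.

Let $\langle\cdot,\cdot\rangle$ denote the entrywise inner product. By (A.2),

$$\lambda'\bar D\lambda=\langle\pi,\bar D\rangle+N\langle\lambda\lambda'-\pi,\bar r\rangle .$$

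Bounding $\langle\pi,\bar D\rangle$ by (A.7), we get

$$\lambda'\bar D\lambda+(A-N)\lambda'\bar r\lambda-2c\sum_k\lambda_k\bar r_{kk}\ \succeq\ \langle\Gamma-(N-\Theta)\pi,\bar r\rangle=(c^2-d)\langle\pi,\bar r\rangle . \tag{A.8}$$

The last term is nonnegative if $c=\sqrt d$ or $r\ge0$. Taking $c=\sqrt\alpha-1$ and $\lambda=\bar p$ proves (A.6) throughout the third range, including its endpoints.

*The fourth range.* Here $g\ge Nd\ge2N$. Put $t=1-Nd/g$, so that $\kappa=2d+tg/N$. Given $\lambda$, now let $\theta_k=\min\{1,g\lambda_k\}$ and $u=\theta/\Theta$. The map $\lambda\mapsto(1-t)\lambda+tu$ is continuous and sends each face of the probability simplex into itself. By a standard consequence of Brouwer's theorem it is onto. Choose $\lambda$ with $(1-t)\lambda+tu=\bar p$.

By (A.8) with $c=d$, and since $\bar r\ge0$,

$$\lambda'(\bar D+g\bar r)\lambda\succeq\sum_k(2d\lambda_k+tg\lambda_k^2)\,\bar r_{kk}.$$

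Next, average (A.7) with weights $\lambda_ku_i$. The second and fourth terms cancel, and so

$$\lambda'(\bar D+g\bar r)u\succeq\sum_k\big[\theta_k\bar r_{kk}+(g\lambda_k-\theta_k)(\bar ru)_k\big]\ge\sum_k\frac{g\lambda_k+d\theta_k}{N}\,\bar r_{kk}.$$

The last step holds because $u_k\ge1/N$ whenever $g\lambda_k>\theta_k$.

Combine the two bounds with weights $1-t$ and $t$. The coefficient of $\bar r_{kk}$ exceeds $\kappa\lambda_k$ by

$$\frac{td}{N}\big(N^2\lambda_k^2-2N\lambda_k+\theta_k\big).$$

This is nonnegative both when $\theta_k=1$ and when $\theta_k=g\lambda_k\ge2N\lambda_k$. So (A.6) holds. □

**Lemma A.3** *If $\sqrt d\le\gamma\le1+2\sqrt d$, then $0\le\kappa-g\le1$, and every system satisfies*

$$\max_k\{(Dp)_k+g(rp)_k+(\kappa-g)\min_ir_{ki}-\kappa r_{kk}\}\succeq0 .$$

**Proof.** For $0<s\le2\sqrt d$, put

$$K(s)=\frac{s(s+N)}{2s+h^2},\qquad\varepsilon(s)=K(s)-s=\frac{s(2\sqrt d-s)}{2s+h^2}=1-\frac{(s-h)^2}{2s+h^2}.$$

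Then $0\le\varepsilon(s)\le1$ and $K(g)=\kappa$. Since $h>0$, we can fix $s_0\in(0,h]$ with $K(s_0)\le1$. Let

$$E_k=(Dp)_k+s(rp)_k+\varepsilon(s)\min_ir_{ki}-K(s)r_{kk}.$$

We prove by induction on $n$ that $\max_kE_k\succeq0$, uniformly over all systems and all $s\in[s_0,2\sqrt d]$. For $n=1$, $E_1=0$. Let $n\ge2$, and let $J(k)$ be an index that minimizes $r_{ki}$ over $i$.

*Case 1: $s=2\sqrt d$.* This is Lemma A.2.

*Case 2: $s=s_0$.* Choose $k$ to minimize $r_{kk}-(rp)_k$. Give index $j$ the weight $sp_j+\varepsilon(s)\mathbf I(j=J(k))$. The weights have sum $K(s)\le1$. Average (A.4) over $i$ with weights $p_i$, sum over $j$ with the weights just defined, and use $D\ge0$. We obtain

$$(Dp)_k\succeq K(s)\big(r_{kk}-(rp)_k\big)+K(s)(rp)_k-s(rp)_k-\varepsilon(s)r_{kJ(k)}.$$

This says that $E_k\succeq0$.

*Case 3: some $p_i$ is zero,* say $p_n=0$. Put $\|z\|_*=\max_ke^{-r_{kk}}\|z\|_k$, and let $\varrho(i)$ attain this maximum at $z=y_i$. Since $\|y_i\|_*\ge1$, replacing $y_i$ by $\tilde y_i=y_i/\|y_i\|_*$ gives $\tilde r_{ki}=\ln\|\tilde y_i\|_k\le r_{ki}$. Moreover, $\tilde r_{\varrho(i)i}=r_{\varrho(i)\varrho(i)}$. Define

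$$\mu_k=\min_{i\le n}\tilde r_{ki},\qquad\mu_k^+=\min_{i<n}\tilde r_{ki},\qquad\|z\|_k^+=\max\{\|z\|_k,\ e^{\mu_k^+}\|z\|_*\}.$$

The new norms agree with the old ones at $\tilde y_i$ for $i<n$. If $\mu_k<\mu_k^+$, apply (A.3) to $z=e^{-\mu_k}\tilde y_n$. It shows that the volume of the $k$th unit ball is multiplied by at most $2Ne^{\mu_k-\mu_k^+}$. This bound is trivial if $\mu_k=\mu_k^+$.

Consider the system of size $n-1$ with vectors $\tilde y_i$, norms $\|\cdot\|^+_{\varrho(i)}$ and weights $p_i$, for $i<n$. Its $i$th intersection contains $M_i/\|y_i\|_*$, because $\|z\|_*\le1$ on the latter set. Hence, in a row that uses the norm $\|\cdot\|_k^+$, its $D$-entries are at most $D_{ki}-(\mu_k^+-\mu_k)+O(1)$. As $0\le\varepsilon(s)\le1$, its $i$th $E$-value is at most $E_{\varrho(i)}+O(1)$. The induction hypothesis finishes this case.

*The general case.* For a vector $\lambda$, let $J_*\lambda$ be its image under $J$, that is, $(J_*\lambda)_j=\sum_{k:J(k)=j}\lambda_k$. Since $\varepsilon(s)/K(s)<1$, a geometric series gives a probability vector $\lambda$ with

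$$K(s)\lambda=sp+\varepsilon(s)J_*\lambda.$$

Keep $\lambda$ and $J$ fixed. For $x\in[s_0,2\sqrt d]$, define

$$p^x=\lambda+\frac{\varepsilon(x)}x(\lambda-J_*\lambda),\qquad E_k^x=(Dp^x)_k+x(rp^x)_k+\varepsilon(x)r_{kJ(k)}-K(x)r_{kk},$$

and $I(x)=\sum_k\lambda_kE_k^x/K(x)$. The entries of $p^x$ have sum one. Also $p^s=p$ and $p^{2\sqrt d}=\lambda$.

Let $s_1$ be the least $x\in[s_0,s]$ with $p^x\ge0$. Either $s_1=s_0$, or $p^{s_1}$ has a zero entry. So for both $x=s_1$ and $x=2\sqrt d$, Cases 1 to 3 apply with parameter $x$ and weights $p^x$, however the vectors are rescaled.

Rescaling $y_i$ by $e^{v_i}$ adds

$$x\,v'p^x+\varepsilon(x)v_{J(k)}-K(x)v_k$$

to $E_k^x$. This leaves $I(x)$ unchanged, because $K(x)\lambda=xp^x+\varepsilon(x)J_*\lambda$. Since $\varepsilon(x)<K(x)$, we can solve the equations $K(x)v_k-\varepsilon(x)v_{J(k)}=E_k^x$ for $v$. After this rescaling all the $E_k^x$ are equal, so each equals $K(x)I(x)$. The index $J(k)$ may no longer give the minimum of row $k$, but this only increases $E_k^x$. We conclude that

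$$I(s_1)\succeq0,\qquad I(2\sqrt d)\succeq0 .$$

Finally, $I(x)$ is unchanged if a constant is added to a row or a column of $r$ while $D$ is held fixed. By (A.2) we may therefore replace $r$ by $D/N$, which gives

$$NI(x)=\Big(1+\frac Nx\Big)\lambda'D\lambda-\Big(\frac{2\sqrt d}x-1\Big)\lambda'DJ_*\lambda+\frac{2\sqrt d-x}{N+x}\sum_k\lambda_kD_{kJ(k)}-\sum_k\lambda_kD_{kk}.$$

The first two coefficients are affine in $1/x$, and the third is concave in $1/x$. Since $D\ge0$, $I$ is a concave function of $1/x$. Hence $I(s)\ge\min\{I(s_1),I(2\sqrt d)\}\succeq0$. As $\max_kE_k\ge K(s)I(s)$, the induction is complete. □

### A.3 From norms to affine maps

The next step uses homogeneous coordinates, a familiar device for $t$ likelihoods (Kent and Tyler (1991)). We abbreviate $r_{\phi_k}$ and $\ell_{\phi_k}$ to $r_k$ and $\ell_k$.

**Lemma A.4** *Let $\gamma>0$. Given points $x_1,\dots,x_n$ and affine bijections $\phi_1,\dots,\phi_n$, put*

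$$Q_i=\{x:r_j(x)\le r_j(x_i)+1\text{ for all }j\}.$$

*Then for some $k$,*

$$\frac1n\sum_i\big[-\ln\mathrm{vol}(Q_i)-\ell_k(x_i)\big]\succeq\kappa\,r_k(x_k).$$

**Proof.** Write $\phi_k(x)=A_kx+b_k$ and $\mu_k=\min_ir_k(x_i)\ge0$. Form the system with $p_i=1/n$, $y_i=(1,x_i)$ and

$$\|(z_0,z)\|_k=\max\big\{\|(z_0,A_kz+z_0b_k)\|,\ e^{\mu_k}|z_0|\big\}.$$

Then $r_{ki}=r_k(x_i)\ge0$. Applying (A.3) to the point $(1,\phi_k^{-1}(0))$ gives

$$-\ln\mathrm{vol}(U_k)\succeq\mu_k+\ln|\det\phi_k|.$$

The set $M_i$ contains the cone $\{t(1,x):0\le t\le1/e,\ x\in Q_i\}$. So (A.2) yields

$$-\ln\mathrm{vol}(Q_i)-\ell_k(x_i)\succeq D_{ki}+gr_{ki}+\mu_k .$$

For $\gamma\ge\sqrt d$, the claim follows from Lemmas A.2 and A.3.

For $\gamma<\sqrt d$, write the left side of the last display as $\gamma r_{ki}+\Delta_{ki}$, where

$$\Delta_{ki}=dr_{ki}-\ln|\det\phi_k|-\ln\mathrm{vol}(Q_i).$$

This quantity does not involve $\gamma$. It satisfies $\Delta_{ki}\succeq0$, because $Q_i$ lies in the ellipsoid $\{\|\phi_k(x)\|\le e^{r_{ki}+1}\}$. Multiplying the inequality for index $\sqrt d$ by $\gamma/\sqrt d$ now proves the claim. □

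### A.4 The lower bound in Theorem 3.1

The following lemma is a form of the ghost sample argument of Vapnik and Chervonenkis (1971). Let $F$ be the law of $X$.

**Lemma A.5** *Let $S_i(\vartheta)\subset\mathbf R^d$, for $1\le i\le n$ and $\vartheta\in\mathbf R^\nu$, be jointly Borel families of sets. Suppose that, for fixed $x$ and $i$, membership of $x$ in $S_i(\vartheta)$ is decided by $N$ linear inequalities in $\vartheta$. Then for all $t_1,\dots,t_n\ge0$,*

$$P\big\{\exists\vartheta:\ X_i\in S_i(\vartheta)\text{ and }F(S_i(\vartheta))\le e^{-t_i}\text{ for all }i\big\}\le C\exp\Big(\nu\max_it_i-\sum_it_i\Big),$$

*where $C$ depends only on $n$, $N$ and $\nu$.*

**Proof.** The event is analytic, hence measurable. Enlarge each $X_i$ to a block of $m_i=\lfloor e^{t_i}\rfloor$ independent observations. Call a choice of one point from each block *isolated* if, for some $\vartheta$ and every $i$, the chosen point is the only point of block $i$ in $S_i(\vartheta)$.

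Given any sample in the event, $(X_1,\dots,X_n)$ is isolated with conditional probability at least $\prod_i(1-1/m_i)^{m_i-1}\ge e^{-n}$. On the other hand, $N\sum_i m_i$ linear inequalities in $\mathbf R^\nu$ have at most $C(\max_i m_i)^\nu$ truth patterns, and each pattern isolates at most one choice. By exchangeability within blocks, a given choice is isolated with probability at most $C(\max_i m_i)^\nu/\prod_i m_i$. □

**Proof of the lower bound in Theorem 3.1.** Put

$$\nu=\frac{N^2(N+1)}2,\qquad B=(1+\alpha)\Big(1+\frac d\gamma\Big)+\frac\alpha\gamma,\qquad\tau=\kappa(n-\nu-\nu B)-d\alpha-1 .$$

If $\tau\le0$, the bound is trivial once $C\ge C_0$. So assume $\tau>0$. Then $\eta=\nu B/(n-\nu)<1$. Let $a$ be large, and put $L=\ln a$. The index $0$ refers to the identity map.

*Step 1: discarding extreme samples.* Let $G$ be the event that $\max_i\|X_i\|\le a^\Lambda$, and that every $N$ of the vectors $(1,X_i)$ have determinant at least $a^{-\Lambda}$ in absolute value. Such a determinant is the product of the successive distances from one observation to the affine hull of the preceding ones. Under (P), the one-dimensional projections of $X$ have uniformly bounded densities. So $P(G^c)=O(a^{-n\gamma})$ for a large enough constant $\Lambda$.

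Work on $G$. For any $\phi$, let $R=\max_ir_\phi(X_i)$. By Cramer's rule, each $(1,X_i)$ is a combination of any $N$ of these vectors with coefficients at most $a^{O(1)}$ in absolute value. Hence all but at most $d$ observations have $r_\phi(X_i)\ge R-O(L)$. The determinant condition also gives $\ln|\det\phi|\le dR+O(L)$. Therefore

$$\sum_l\ell_\phi(X_l)+\tau r_\phi(X_i)\le(\tau+d\alpha-n\gamma)R+O(L)\le-R+O(L).$$

So each $V_i$ is finite. Choose $\phi_i$ that attains $V_i$ to within one. Since $V_i\ge\sum_l\ell_0(X_l)\ge-O(L)$, each $\phi_i$ has $R=O(L)$. By Cramer's rule again, its Lipschitz constant is $a^{O(1)}$.

*Step 2: reduction to $N$ maps.* Suppose also that $\|T_n^\tau\|>a$. Then some minimizer $i$ of $V_i$ has $\|X_i\|>a$. Testing this $V_i$ with the identity shows that every $V_k$ is at least $\sum_l\ell_0(X_l)+\tau L$. With $w_k=\ell_k-\ell_0$, this gives

$$\sum_lw_k(X_l)+\tau r_k(X_k)\succeq\tau L\qquad\text{for all }k. \tag{A.9}$$

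Apply Lemma A.1 to a system with $r_{ki}=r_k(X_i)$, as in Section A.3, and replace each $\phi_i$ by $\phi_{\sigma(i)}$. Then (A.9) still holds, and at most $N$ distinct maps remain.

Define

$$Q_i=\{x:r_j(x)\le r_j(X_i)+1,\ 0\le j\le n\},\qquad\xi_i=-\ln\mathrm{vol}(Q_i)-\ell_0(X_i).$$

By Step 1, $Q_i$ contains a ball of radius $a^{-O(1)}$, so $\xi_i\le O(L)$. Discard $\nu$ indices with the largest values of $\xi_i$, and call the remaining set $\mathcal I$. Put $S=\sum_{i\in\mathcal I}\xi_i$.

Apply Lemma A.4 to the points and maps indexed by $\mathcal I$. The sets in that lemma contain the present $Q_i$. So for some $k\in\mathcal I$,

$$S-\sum_{i\in\mathcal I}w_k(X_i)\succeq(n-\nu)\kappa\,r_k(X_k). \tag{A.10}$$

*Step 3: paying for the discarded observations.* We claim that, for each $i$,

$$2\xi_i-w_k(X_i)\succeq B^{-1}\sup_xw_k(x). \tag{A.11}$$

Let $s_1,\dots,s_d$ be the singular values of the linear part $A_k$ of $\phi_k$. Put $u=r_0(X_i)$ and $v=r_k(X_i)$. The set $Q_i-X_i$ lies in $\{z:\|z\|\le Ce^u,\ \|A_kz\|\le Ce^v\}$. Hence

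$$-\ln\mathrm{vol}(Q_i)\succeq-\sum_t\min\{u,\ v-\ln s_t\}.$$

It follows that

$$2\xi_i-w_k(X_i)\succeq Z:=\gamma(u+v)+\sum_t|u-v+\ln s_t| .$$

Note that $u+v\le Z/\gamma$ and $\sum_t|\ln s_t|\le(1+d/\gamma)Z$. For any $x$,

$$\|x\|\le\|X_i\|+\|A_k^{-1}\|\big(\|\phi_k(x)\|+\|\phi_k(X_i)\|\big),$$

so $r_0(x)-r_k(x)\le u+v+\sum_t|\ln s_t|+O(1)$. Thus

$$w_k(x)=\sum_t\ln s_t+\alpha\big(r_0(x)-r_k(x)\big)\le BZ+O(1),$$

which proves (A.11).

Multiply (A.10) by $1-\eta$, and add $\eta$ times the sum of (A.11) over $\mathcal I$. Since $(1-\eta)(n-\nu)\kappa\ge\tau$, we obtain

$$(1+\eta)S\succeq\sum_{i\in\mathcal I}w_k(X_i)+\nu\sup_xw_k(x)+\tau r_k(X_k)\succeq\tau L. \tag{A.12}$$

The last step uses (A.9).

*Step 4: the probability of (A.12).* List the distinct maps as $\phi_{(1)},\dots,\phi_{(N)}$, repeating one if necessary. Let $\vartheta\in\mathbf R^\nu$ collect the coefficients of the quadratic polynomials $1+\|\phi_{(j)}(x)\|^2$. Put $k_{i0}=\lceil r_0(X_i)\rceil$ and $k_{ij}=\lceil r_{\phi_{(j)}}(X_i)\rceil$, and define

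$$S_i(\vartheta)=\big\{x:\ \lceil r_0(x)\rceil=k_{i0},\ \ 1+\|\phi_{(j)}(x)\|^2\le e^{2k_{ij}}\text{ for }1\le j\le N\big\}.$$

For a fixed array $(k_{ij})$, these families satisfy the hypothesis of Lemma A.5. We have $X_i\in S_i(\vartheta)\subset Q_i$. By (P), $F(S_i(\vartheta))\le e^{C_1-\xi_i}$ for a constant $C_1$.

Let $\xi^*$ be the $\nu$th largest of the $\xi_i$, and put

$$t_i=\max\big\{0,\ \lfloor\min(\xi_i,\xi^*)-C_1\rfloor\big\}.$$

Then $F(S_i(\vartheta))\le e^{-t_i}$. By (A.12),

$$\sum_it_i-\nu\max_it_i=\sum_{i\in\mathcal I}t_i\succeq\frac{\tau L}{1+\eta}.$$

All the $k_{ij}$ and $t_i$ are nonnegative integers of size $O(L)$, so together they take $L^{O(1)}$ possible values. A union bound and Lemma A.5 give

$$P(\|T_n^\tau\|>a)\le O(a^{-n\gamma})+(\ln a)^{O(1)}\,a^{-\tau/(1+\eta)} .$$

Finally, $\tau/(1+\eta)\ge\tau-\eta\tau\ge\tau-\kappa\nu B$. The constants $\nu$ and $B$ depend only on $d$ and $\gamma$, so (2.1) completes the proof. □

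### A.5 Proof of Theorem 4.1

Put $r=0$ in case (i). In both cases $\Psi(wa)\sim w^r\Psi(a)$ for $w>0$, and

$$\int e^{-\delta\Psi(\|x\|)}dx<\infty\qquad\text{for every }\delta>0.$$

It follows that $-\ln P(u'X>a)\sim\Psi(a)$ uniformly in $u$. Indeed, bound this probability above by $P(\|X\|>a)$, and below by the probability of the unit ball centered at $(a+1)u$.

*Upper bound.* Use the construction in the proof of Theorem 2.1(i) with $q=N$. Now $m_j\ge\exp\{-(n_j+o(1))\Psi(R)\}$. So (A.1) gives

$$\beta(T_n)\le\max_jn_jw_j^{-r}.$$

In case (i), this is $\lceil n/N\rceil$. In case (ii), take $w_j$ proportional to $n_j^{1/r}$. The bound becomes $\beta^\circ=(\sum_jn_j^{1/r})^r$.

*Attainment in (i).* We take the halfspace median to be the centroid of the deepest points. By the centerpoint theorem, every closed halfspace containing it holds at least $\lceil n/N\rceil$ observations (Donoho and Gasko (1992)). Thus $u'T_n>a$ forces that many of the $u'X_i$ to exceed $a$, and $\beta(T_n)\ge\lceil n/N\rceil$. This is Zuo's argument.

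*Attainment in (ii).* We use Helly's theorem, as in the proof of the centerpoint theorem and in Chen and Cherapanamjeri (2023). For a real affine function $\psi$, put

$$c(\psi)=\Big(\frac1{\beta^\circ}\sum_i|\psi(X_i)|^r\Big)^{1/r},\qquad\mathcal K=\{x:\psi(x)\le c(\psi)\text{ for all }\psi\}.$$

The set $\mathcal K$ is compact, convex and affine equivariant.

Suppose that $\mathcal K$ is empty. By Helly's theorem and Farkas' lemma, there are affine functions $\psi_1,\dots,\psi_N$ with $\sum_j\psi_j\equiv1$ and $\sum_jc(\psi_j)<1$. The matrix $(|\psi_j(X_i)|)_{j,i}$ has column sums at least one. The function $(s_{ji})\mapsto\sum_j(\sum_is_{ji}^r)^{1/r}$ is nondecreasing and concave on nonnegative matrices, since $r\le1$. Its minimum over such matrices is therefore attained at a zero-one matrix with a single one in each column. By convexity of $m\mapsto m^{1/r}$, that minimum is $\sum_jn_j^{1/r}$. Hence $\sum_jc(\psi_j)\ge1$, a contradiction.

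Let $T_n$ be the centroid of $\mathcal K$ within its affine hull. If $u'T_n>a$, then $\sum_i\|X_i\|^r>\beta^\circ a^r$. For $0<\delta<1$ we have $E\exp\{(1-\delta)b\|X\|^r\}<\infty$. Markov's inequality gives

$$P(u'T_n>a)\le C_\delta\exp\{-(1-\delta)\beta^\circ ba^r\}$$

uniformly in $u$. Thus $\beta(T_n)\ge\beta^\circ$. □
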